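# Exact or Intractable: Fixpoint Approximation of Memoryless Strategic Ability on Compositional Classes of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixpoint approximations offer a way around the hardness of model checking $\mathrm{ATL}_{ir}$. They are sometimes inconclusive, which raises the question whether a better efficient method could succeed where they fail.

We answer it for every class of finite models that is closed under two operations: adding an initial state, and running a fully observable module in parallel. We assume an environment agent that belongs to no coalition. We define a single fixpoint upper bound and prove that, on each such class, either the bound is exact or model checking is $\Delta_2^P$-complete. In the second case, some formula is not definable even in fixpoint logic with counting. When common knowledge classes have bounded size, the bound is computable in polynomial time, so we obtain a complexity dichotomy.

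We also determine when the lower bound of Jamroga, Knapik and Kurpiewski stays tight under all such parallel compositions, and we extend NP-hardness to arbitrary bounded worst-case payoffs.

## 1 Introduction

The logic $\mathrm{ATL}_{ir}$ [1, 23] expresses what agents can achieve with memoryless strategies under imperfect information. Its model checking problem is $\Delta_2^P$-complete [14, 23]. The usual fixpoint characterizations of strategic modalities fail for it [6], as they do under perfect recall [10].

Jamroga, Knapik and Kurpiewski [16] proposed to verify a fixpoint lower bound and a perfect information upper bound instead (see also [17]). The two bounds matched in most of their experiments. They asked on which models the approximation is tight, and gave a necessary condition. Jamroga and Knapik [15] later studied particular epistemic structures, and showed that hardness can persist even with almost full observability. These results leave a basic question open: which classes of models admit efficient verification, and do fixpoint methods miss any of them?

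In this paper, we settle the question for classes with bounded common knowledge neighborhoods that are closed under two operations. The first adds an initial state. The second runs, in parallel, a fully observable module that neither reads nor affects the model. We assume throughout that one agent, the environment, is outside all coalitions.

We begin with a fixpoint upper bound that is tighter than the perfect information bound. We then show that *any one model* on which it errs generates a family where verification is as hard as in general. Thus, on every class considered, either the bound solves model checking in polynomial time, or the problem is $\Delta_2^P$-complete. The same line separates the classes where every formula has a fixpoint definition from those where some formula has none. This second statement needs no complexity assumption.

Several ingredients are borrowed. The bound combines the knowledge subset construction [8, 22] with one-step delayed sharing of observations, a known relaxation in decentralized planning [19]. Our contribution is its completeness. Turning one bad instance of a relaxation into a hardness proof is the theme of Raghavendra's work on constraint satisfaction [20], and a definability dichotomy for valued constraints appears in [9]. Our random modules adapt the sparse incomparability technique [11]. The related questions of when memory is useful, and by how much, are studied in [5, 7].

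## 2 Abilities and Their Approximations

We first recall the logic and its known bounds, and then introduce the classes of models.

### 2.1 Models and Strategies

Fix a finite set of agents containing an agent $\mathit{env}$, and a family $\mathcal A$ of nonempty coalitions that do not contain $\mathit{env}$.

A *model* $M$ is a finite, explicitly given concurrent epistemic game structure. It has a set of states $St$ labeled with propositions, a nonempty set of available actions for each agent and state, and a deterministic transition function on joint actions. Each agent $a$ has an equivalence relation $\sim_a$, and has the same actions in $\sim_a$-equivalent states.

For $A\in\mathcal A$, let $\sim_A^D$ and $\sim_A^E$ be the intersection and the union of the relations $\sim_a$, $a\in A$. Let $\sim_A^C$ be the transitive closure of $\sim_A^E$. We write $[q]_a$, $[q]^E$ and $[q]^C$ for the corresponding neighborhoods of $q$. The *width* of $M$ is the largest size of a $\sim_A^C$-class, over all $A\in\mathcal A$.

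A *strategy* $s$ for $A$ assigns to each $a\in A$ and each state an available action, and is constant on $\sim_a$-classes. Its *outcomes* from a set $X$ are the paths from $X$ on which $A$ follows $s$ and the other agents act arbitrarily. By $\mathit{Post}(X,s)$ we denote the set of states these paths reach in one step. A strategy *wins* a goal from $X$ if all its outcomes from $X$ satisfy the goal.

### 2.2 The Logic and Its Known Bounds

Formulae of $\mathrm{ATL}_{ir}$ are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle A\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle A\rangle\!\rangle\mathsf G\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\,\mathsf U\,\varphi\qquad(A\in\mathcal A).$$
We have $M,q\models\langle\!\langle A\rangle\!\rangle\gamma$ iff some strategy for $A$ wins $\gamma$ from $[q]^E$. An *atomic goal* is $\mathsf Gp$ or $p\,\mathsf U\,p'$, where $p,p'$ are distinct propositions.

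The upper bound of [16] is $E_A\langle\!\langle A\rangle\!\rangle_{Ir}\gamma$. It says that $A$ could win from every state of $[q]^E$ with perfect information. The lower bound $tr$ maps the two atomic goals to
$$\nu Z.(C_Ap\wedge\langle A\rangle^\bullet Z)\qquad\text{and}\qquad\mu Z.\big(E_Ap'\vee(C_Ap\wedge\langle A\rangle^\bullet Z)\big).$$
Here $E_A$ and $C_A$ are mutual and common knowledge. The *steadfast* modality $\langle A\rangle^\bullet Z$ holds at $q$ if some strategy forces the play from $[q]^C$ into $Z$, without leaving $[q]^C$ before the last step. We require at least one step, as does the soundness proof for $\mathsf G$ in [16].

**Example 1.** Model $M_0$ has two states $x\sim_a y$ and two observable sinks, *win* and *lose*. Action $\alpha$ leads from $x$ to *win* and loops at $y$. Action $\beta$ leads from $y$ to *win* and from $x$ to *lose*. No strategy of $a$ reaches *win* from both $x$ and $y$. With memory, she could play $\alpha$ and then $\beta$.

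We also use least fixpoint logic (LFP) and its extension with counting (FPC). For this purpose, a model is a relational structure over its states and actions. We need two facts: FPC is closed under first-order interpretations, and satisfiability of 3-CNF formulae is not definable in FPC [3, 4].

### 2.3 Closed Classes of Models

A *module* is a model in which every $\sim_a$ is the identity. Let $R$ be a module whose propositions do not occur in $M$. The *product* $M\otimes R$ runs the two side by side. States and actions are pairs, transitions are componentwise, and labels are inherited from both components. We put $(x,r)\sim_a(x',r')$ iff $x\sim_a x'$ and $r=r'$.

A *prefix* of $M$ is obtained by choosing $A\in\mathcal A$ and $q\in St$, and adding one fresh state with any label. All agents distinguish the fresh state from the others. Only $\mathit{env}$ has a choice there, and it can move to any state of $[q]^E$. Repeating this $t$ times, each time at the latest fresh state, gives a model $M^{(t)}$ with a chain
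$$q_t\to q_{t-1}\to\dots\to q_1\to[q]^E.$$

A class of models is *closed* if it is closed under products and prefixes. Neither operation changes the width. A problem is *hard on a class* if there is a polynomial-time reduction whose output models all lie in the class.

## 3 An Upper Bound for Abilities

A module has no effect on the model, but it can still help the coalition, because the agents may use it to keep notes. We now define a fixpoint that captures exactly this help.

### 3.1 A Next-Step Operator on Beliefs

Fix $A\in\mathcal A$. A *belief* is a subset of a $\sim_A^C$-class. For a set $Z$ of beliefs, let $\langle A\rangle^\sharp Z$ consist of the beliefs $X$ for which there is a strategy $s$, called a *witness*, such that every nonempty set
$$\mathit{Post}(X\cap D,s)\cap C\qquad(D\in St/{\sim_A^D},\ C\in St/{\sim_A^C})$$
belongs to $Z$.

For a goal $\mathsf G\psi$ or $\psi\,\mathsf U\,\psi'$, let $P$ and $P'$ be the sets of states satisfying $\psi$ and $\psi'$, with $P'=\emptyset$ in the case of $\mathsf G$. Define the monotone operator
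$$\mathcal F(Z)=\{X\mid X\setminus P'\subseteq P\ \text{ and }\ X\setminus P'\in\langle A\rangle^\sharp Z\}.$$
The new modalities are interpreted as follows:

- $M,q\models\langle\!\langle A\rangle\!\rangle^\sharp\mathsf G\psi$ iff $[q]^E\in\nu\mathcal F$;
- $M,q\models\langle\!\langle A\rangle\!\rangle^\sharp\psi\,\mathsf U\,\psi'$ iff $[q]^E\in\mu\mathcal F$.

The translation $\varphi^\sharp$ replaces each $\mathsf G$- and $\mathsf U$-modality of $\varphi$ by its $\sharp$-version.

**Proposition 1.** *Fix $w$. On models of width at most $w$, model checking $\varphi^\sharp$ takes time polynomial in $|M|$ and $|\varphi|$, and each $\varphi^\sharp$ is definable in LFP.*

*Proof.* There are at most $2^w|St|$ beliefs. Only the restriction of a witness to $X$ matters, and it is given by at most $w|A|$ actions. Hence $\mathcal F$ can be evaluated in polynomial time, and its iteration stabilizes after polynomially many rounds. The $\mathsf X$-modalities are evaluated by the same enumeration.

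For definability, represent nonempty beliefs by $w$-tuples of states and witnesses by tuples of actions. Then $\mathcal F$ is given by a first-order formula that is positive in $Z$, and the $\mathsf X$-modalities are first-order. ∎

**Proposition 2.** *Let $\varphi$ use only propositions of $M$. Then $M,x\models\varphi^\sharp$ iff $M\otimes R,(x,r)\models\varphi^\sharp$. Moreover, a prefix does not change the value of $\varphi^\sharp$ at the old states.*

*Proof.* Beliefs of the product have the form $X\times\{r\}$. For a set $Z$ of beliefs of $M$, let $\widehat Z$ consist of all $X\times\{r\}$ with $X\in Z$.

On $(X\cap D)\times\{r\}$, a strategy prescribes a single joint action of $A$. The successors therefore form the product of a successor set in $M$ and a nonempty successor set in $R$. Thus $\langle A\rangle^\sharp\widehat Z=\widehat{\langle A\rangle^\sharp Z}$, and the fixpoint iterations correspond stage by stage. The $\mathsf X$-modalities correspond in the same way, so the first claim follows by induction on $\varphi$.

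A prefix changes neither the successors nor the epistemic classes of old states. ∎

### 3.2 What the Bound Expresses

The *input* of a module transition is the joint action of $A$ in the module. The *notebook* $N_m$ is the module with states $\{0,\dots,m-1\}^A$ whose next state is its input. Each member of $A$ has the actions $0,\dots,m-1$ in it, and the other agents have one action. We write $\mathbf 0$ for the all-zero state.

If $s$ is a strategy in $M\otimes R$, its *section* $s^r$ consists of the $M$-components of its actions at the states $(x,r)$. Each section is a strategy in $M$.

**Proposition 3.** *For an atomic goal $\gamma$, the following are equivalent:*

1. *$M,q\models\langle\!\langle A\rangle\!\rangle^\sharp\gamma$;*
2. *$M\otimes N_m,(q,\mathbf 0)\models\langle\!\langle A\rangle\!\rangle\gamma$ for some $m$;*
3. *$M\otimes R,(q,r)\models\langle\!\langle A\rangle\!\rangle\gamma$ for some module $R$ and state $r$.*

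*Proof.* **(1)⇒(2).** For each $X$ in the fixpoint, choose a witness $s_X$ for $X\setminus P'$. For $\mathsf U$, choose it so that the successor beliefs appear at earlier stages of the iteration than $X$. Take $m$ so large that the nonzero notes of agent $a$ can encode all pairs consisting of a belief and a $\sim_a$-class.

At a state with first component $x$, the agents compute a belief $X$. If the notebook shows $\mathbf 0$, then $X=[q]^E$. If it shows $(Y,O_a)_{a\in A}$ with $Y$ in the fixpoint, then
$$X=\mathit{Post}\Big((Y\setminus P')\cap\bigcap_{a\in A}O_a,\ s_Y\Big)\cap[x]^C.$$
If $X$ is defined and lies in the fixpoint, agent $a$ follows $s_X$ and writes $(X,[x]_a)$. Otherwise she follows a fixed default strategy. This is uniform, since $[x]_a$ determines $[x]^C$.

By induction along an outcome, as long as no earlier state lies in $P'$, the belief $X$ is in the fixpoint and contains $x$. Hence $x\in P\cup P'$. For $\mathsf U$, the stage of $X$ decreases at each step, so $P'$ is reached.

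**(2)⇒(3)** is immediate.

**(3)⇒(1).** Let $s$ be winning. Let $W$ consist of the beliefs $X$ such that $s$ wins from $X\times\{r'\}$ for some $r'$. Consider such $X$ and $r'$. Clearly $X\setminus P'\subseteq P$.

For each $\sim_A^D$-class $D$, the input chosen by $s$ is constant on $D\times\{r'\}$. Fix a successor $r''$ of $r'$ under that input. Then $s$ wins from
$$\mathit{Post}\big((X\setminus P')\cap D,\ s^{r'}\big)\times\{r''\}.$$
Thus $W\subseteq\mathcal F(W)$, which settles the case of $\mathsf G$.

For $\mathsf U$, define $W_i$ like $W$, but require that $P'$ be reached at a position smaller than $i$. The same argument gives $W_{i+1}\subseteq\mathcal F(W_i)$, and $W_0=\{\emptyset\}\subseteq\mu\mathcal F$. By König's lemma, $[q]^E$ lies in some $W_i$. ∎

**Corollary 4.** *For atomic goals,*
$$\langle\!\langle A\rangle\!\rangle\gamma\ \Rightarrow\ \langle\!\langle A\rangle\!\rangle^\sharp\gamma\ \Rightarrow\ E_A\langle\!\langle A\rangle\!\rangle_{Ir}\gamma.$$

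*Proof.* For the first implication, use a one-state module in Proposition 3. For the second, observe that agents with perfect information can keep the notebook in memory. Memory is unnecessary for these goals under perfect information [1]. ∎

We say that $(M,q)$ has a *gap* for $\langle\!\langle A\rangle\!\rangle\gamma$ if $\langle\!\langle A\rangle\!\rangle^\sharp\gamma$ holds there and $\langle\!\langle A\rangle\!\rangle\gamma$ does not. For instance, $(M_0,x)$ has a gap for reaching *win*.

## 4 From a Single Gap to Hardness

Throughout this section, $(M,q)$ has a gap for $\langle\!\langle A\rangle\!\rangle\gamma$, where $\gamma$ is atomic. We put $Q=[q]^E$, let $c$ be the number of strategies for $A$ in $M$, and set $\delta=1/(2c)$.

We know nothing about the structure of $M$, so all the gadgets must be built in the module. The plan is to find a module that works as a notebook from each of many starting states, but not from all of them at once.

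### 4.1 Modules That Defeat Note-Taking

A module state is *exposed* to a set $Y$ if, for every input, it has a successor in $Y$. A *trap* is a set $T$ whose states are all exposed to $T$.

Suppose that $s^r=\sigma$ for all $r$ in a trap $T$. Then, for every $r\in T$,

$$\text{each outcome of }\sigma\text{ from }Q\text{ is the projection of an outcome of }s\text{ from }Q\times\{r\}.\tag{$*$}$$

Indeed, the other agents can follow the given outcome in $M$ and, independently, keep the module in $T$.

A module with a probability distribution on its states is *mixing* if, for every set $Y$ of measure at least $\delta$, the states not exposed to $Y$ have measure less than $\delta$.

**Lemma 5.** *If $R$ is mixing, then every strategy in $M\otimes R$ has a constant section on some trap of measure greater than $\delta$.*

*Proof.* Some section occurs on a set of measure at least $1/c=2\delta$. Delete from this set, one at a time, states that are not exposed to the current set.

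Suppose that the deleted measure reaches $\delta$, and let $Y$ be the current set just before the deletion that makes this happen. Then $Y$ has measure greater than $\delta$. No deleted state, including the last, is exposed to $Y$. This contradicts mixing. Hence the process stops at a trap of measure greater than $\delta$. ∎

A module state is *$h$-tree-like* if distinct sequences of at most $h$ joint actions of all the agents lead from it to distinct states.

**Lemma 6.** *For all $m$ and $h$, there is a module with the inputs of $N_m$ that is mixing under the uniform distribution, and whose $h$-tree-like states have measure greater than $1-\delta$.*

*Proof.* Let $b$ be the number of inputs. Choose $d$ so that $\rho=b(1-\delta)^d$ satisfies $\rho^\delta\le1/8$. Take $L$ states. Give $\mathit{env}$ exactly $d$ actions, and every other agent outside $A$ one action. Choose the targets of all transitions independently and uniformly.

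Fix $Y$ of measure at least $\delta$. Each state fails to be exposed to $Y$ with probability at most $\rho$, independently of the others. So at least $\delta L$ states fail with probability at most $2^L\rho^{\delta L}\le4^{-L}$. Summing over $Y$, the module is mixing with probability at least $1-2^{-L}$.

Let $K$ be the number of action sequences of length at most $h$. From a given state, reveal their endpoints in order of length. Until a repetition occurs, each new endpoint is a fresh uniform sample. The state therefore fails to be $h$-tree-like with probability at most $K^2/L$. Since $K$ does not depend on $L$, Markov's inequality gives the claim for large $L$. ∎

### 4.2 Obtaining a Conflict

Call a set $S$ of states of a module $R$ *winnable* if some strategy in $M\otimes R$ wins $\gamma$ from $Q\times S$.

**Proposition 7.** *There is a module $R^*$ with nonempty winnable sets $S_0,S_1$ whose union is not winnable.*

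*Proof.* It suffices to find a set $S$ that is not winnable although all its singletons are. A minimal unwinnable subset of $S$ then has at least two elements, and we split it into two nonempty parts.

By Proposition 3, fix $m$ and a strategy $s^*$ that wins from $Q\times\{\mathbf 0\}$ in $M\otimes N_m$.

**Case $\gamma=p\,\mathsf U\,p'$.** Choose $h$ so that all outcomes of $s^*$ from $Q\times\{\mathbf 0\}$ reach $p'$ within $h$ steps. Let $R^*$ be the module of Lemma 6, and let $S$ be its set of $h$-tree-like states.

Fix $r\in S$, and put $\mathit{note}(r)=\mathbf 0$. If $r'$ is reached from $r$ by a nonempty sequence of at most $h$ joint actions, let $\mathit{note}(r')$ be the last input of that sequence. This is well defined because $r$ is tree-like. Define $\mathit{note}$ arbitrarily elsewhere. The strategy
$$s(x,r')=s^*(x,\mathit{note}(r'))$$
imitates $s^*$ for the first $h$ steps from $Q\times\{r\}$. Hence $\{r\}$ is winnable.

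Now take any strategy in $M\otimes R^*$. By Lemma 5, it has a constant section $\sigma$ on a trap of measure greater than $\delta$. This trap meets $S$. Since $(M,q)$ has a gap, $\sigma$ has a losing outcome from $Q$. By $(*)$, the strategy does not win from $Q\times S$.

**Case $\gamma=\mathsf Gp$.** Here the imitation must last forever, so we let the module end in a real notebook. Let $n=|St|$ and $h=cn$, and take $R$ from Lemma 6.

The states of $R^*$ are those of $N_m$, together with all pairs $(r,i)$, where $r$ is a state of $R$ and $1\le i\le h$. From $(r,i)$, the first component moves as in $R$, and $\mathit{env}$ additionally chooses a new level $i'$ with $0\le i'<i$. If $i'=0$, the module moves instead to the state of $N_m$ equal to the input, and continues as $N_m$. Let $S$ consist of all $(r,i)$ such that $r$ is $h$-tree-like in $R$.

Fix $(r,i)\in S$, and define $\mathit{note}$ on $R$ as above. Extend it to pairs by ignoring the level, and to $N_m$ as the identity. Every play enters $N_m$ within $h$ steps. So the resulting strategy imitates $s^*$ forever, and $\{(r,i)\}$ is winnable.

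Now take any strategy $s$. On each level $i$, it has a constant section on $X_i\times\{i\}$ for some $X_i$ of measure at least $2\delta$. Since $h=cn$, there are levels $i_1<\dots<i_n$ on which this section is the same, say $\sigma$.

Put $Y_1=X_{i_1}$, and let $Y_{j+1}$ consist of the states of $X_{i_{j+1}}$ that are exposed to $Y_j$. By mixing, every $Y_j$ has measure greater than $\delta$. In particular, $Y_n$ contains a tree-like state $r$.

From $(r,i_n)$, the environment can lead the module through
$$Y_n\times\{i_n\},\ Y_{n-1}\times\{i_{n-1}\},\ \dots,\ Y_1\times\{i_1\}.$$
The coalition then plays $\sigma$ for $n$ steps. Some outcome of $\sigma$ from $Q$ reaches $\neg p$, and a shortest one does so in fewer than $n$ steps. Thus $s$ does not win from $Q\times S$. ∎

### 4.3 The Reductions

The sets $S_0$ and $S_1$ will serve as the two values of a Boolean variable. Let $\mathit{run}$ be a fresh proposition. According to the shape of $\gamma$, let $\varphi^\circ$ be
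$$\langle\!\langle A\rangle\!\rangle\mathsf G(\mathit{run}\to p)\qquad\text{or}\qquad\langle\!\langle A\rangle\!\rangle(\mathit{run}\to p)\,\mathsf U\,(\mathit{run}\wedge p').$$

**Theorem 1.** *Let $(M,q)$ be a fixed pointed model with a gap for an atomic goal. Then:*

1. *On the models $M^{(3)}\otimes R$, where $R$ ranges over modules, model checking $\varphi^\circ$ is NP-complete, and $\varphi^\circ$ is not definable in FPC.*
2. *On the models $M^{(t)}\otimes R$, where $t$ also varies, model checking $\mathrm{ATL}_{ir}$ is $\Delta_2^P$-complete.*

*Proof.* Both upper bounds hold on all models [23].

**Case 1.** Let $\Phi$ be a CNF formula. We may assume that it has at least one clause and no empty clause. The module $R_\Phi$ has a root, a state for each clause, a state for each literal, and a separate copy of $R^*$ for each variable. The proposition $\mathit{run}$ holds exactly in those copies. The moves are as follows:

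- at the root, $\mathit{env}$ selects a clause;
- at a clause, a fixed member of $A$ selects one of its literals;
- at a literal $\xi$ (resp. $\neg\xi$), $\mathit{env}$ selects a state of $S_1$ (resp. $S_0$) in the copy for $\xi$.

We evaluate $\varphi^\circ$ at $(q_3,\mathit{root})$. The first component enters $Q$ exactly when the second enters a copy of $R^*$.

Suppose that an assignment satisfies $\Phi$. The coalition selects true literals. In the copy for a variable with value $b$, it follows a strategy that wins from $Q\times S_b$. These choices concern disjoint epistemic classes, so they form a strategy, and that strategy wins.

Conversely, a winning strategy cannot select both $\xi$ and $\neg\xi$, since it would then win from $Q\times(S_0\cup S_1)$ in the copy for $\xi$. So the selected literals extend to a satisfying assignment.

Since $M$ and $R^*$ are fixed, the states and actions of the product consist of a fixed number of copies of the clauses and variables, and a fixed number of further elements. All its relations are first-order definable from $\Phi$. The reduction is thus a first-order interpretation. An FPC definition of $\varphi^\circ$ would therefore give one of 3-CNF satisfiability, which is impossible.

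**Case 2.** As in [14], we reduce from the $\Delta_2^P$-complete problem SNSAT [18]. An instance consists of CNF formulae $\Phi_1,\dots,\Phi_n$, where $\Phi_i$ has its own variables and may also use $z_1,\dots,z_{i-1}$. The value $z_i$ is true iff $\Phi_i$ is satisfiable with the earlier $z_j$ fixed to their values. The question is whether $z_n$ is true.

We may assume that each $z_j$ occurs only negatively. To achieve this, insert after $z_j$ a new variable $z_j'$ defined by the formula $\neg z_j$, and replace positive occurrences of $z_j$ by $\neg z_j'$.

The module has layers $k=1,\dots,n$, and a proposition $\ell_k$ marks layer $k$. For each $i\le k$, layer $k$ contains a copy of $R_{\Phi_i}$, with root $r_{k,i}$, modified in two ways:

- the state of a literal $\neg z_j$ is labeled $\mathit{test}$, and its only successor is $r_{k-1,j}$;
- every other literal is followed by $3(k-1)$ waiting steps before $\mathit{env}$ selects the entry into $R^*$.

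Take the product with $M^{(3n)}$. Let $\varphi_0=\bot$ and $\theta_k=\neg\langle\!\langle A\rangle\!\rangle\mathsf X\varphi_{k-1}$. According to the shape of $\gamma$, let $\varphi_k$ be
$$\langle\!\langle A\rangle\!\rangle\mathsf G\Big(\ell_k\to\big((\mathit{run}\to p)\wedge(\mathit{test}\to\theta_k)\big)\Big)$$
or
$$\langle\!\langle A\rangle\!\rangle\big(\neg\mathit{test}\wedge(\mathit{run}\to p)\big)\ \mathsf U\ \big((\mathit{run}\wedge p')\vee(\mathit{test}\wedge\theta_k)\big).$$
As $\varphi_{k-1}$ occurs once in $\varphi_k$, the construction has polynomial size.

We show by induction on $k$ that, for $i\le k$, formula $\varphi_k$ holds at $(q_{3k},r_{k,i})$ iff $z_i$ is true.

A play that selects $\neg z_j$ visits a test state, which requires $k\ge2$. That state is alone in its epistemic classes, and its only successor is $(q_{3k-3},r_{k-1,j})$. By induction, $\theta_k$ holds there iff $z_j$ is false. For either shape of $\varphi_k$, this decides whether the play is winning.

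A play that selects any other literal enters $R^*$ exactly when it enters $Q$. As in Case 1, the coalition therefore wins iff it can select one literal per clause so that no two are complementary and every selected $\neg z_j$ is true. This is the definition of $z_i$. ∎

## 5 A Dichotomy for $\mathrm{ATL}_{ir}$

Call the $\sharp$-translation *exact* on a class if $\varphi$ and $\varphi^\sharp$ agree at every state of every model in the class, for every $\varphi$ over the propositions of that model.

**Theorem 2.** *Let $\mathcal C$ be a closed class of models. Then at least one of the following holds:*

1. *The $\sharp$-translation is exact on $\mathcal C$.*
2. *Model checking $\mathrm{ATL}_{ir}$ on $\mathcal C$ is $\Delta_2^P$-complete. Moreover, some fixed formula is NP-hard to check on $\mathcal C$ and is not definable on $\mathcal C$ in FPC.*

*If $\mathcal C$ has bounded width, then exactly one of them holds. In that setting, (1) implies that model checking on $\mathcal C$ is in P and that every formula is definable on $\mathcal C$ in LFP.*

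*Proof.* Suppose that (1) fails. Let $\varphi$ be a shortest formula that disagrees with $\varphi^\sharp$ somewhere in $\mathcal C$, say at $(M,q)$. Its proper subformulae agree with their translations throughout $\mathcal C$. Hence $\varphi$ is $\langle\!\langle A\rangle\!\rangle\mathsf G\psi$ or $\langle\!\langle A\rangle\!\rangle\psi\,\mathsf U\,\psi'$.

Regard the extensions of $\psi$ and $\psi'$ in $M$ as propositions $p$ and $p'$. By Corollary 4, the disagreement is a gap.

All the models $M^{(t)}\otimes R$ belong to $\mathcal C$. By minimality and Proposition 2, for $x\in St$ the formulae $\psi$ and $\psi'$ have the same values at $(x,r)$ as at $x$ in $M$. The reductions of Theorem 1 depend on $p$ and $p'$ only at such states. They therefore remain correct with $\psi,\psi'$ in place of $p,p'$, which proves (2).

For bounded width, the consequences of (1) follow from Proposition 1. They exclude (2), because LFP is contained in FPC. ∎

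**Corollary 8.** *On a closed class of bounded width, the $\sharp$-translation is exact iff every $\mathrm{ATL}_{ir}$ formula is definable there in FPC. If $\mathrm P\ne\mathrm{NP}$, this is also equivalent to model checking on the class being in P.*

## 6 Discussion & Consequences

We now illustrate both sides of the dichotomy, and return to the two bounds of [16].

### 6.1 Classes on Either Side

By Theorem 1, every closed class that contains the four-state model $M_0$ is $\Delta_2^P$-complete. Prefixes matter here. In $M_0\otimes R$, agent $a$ can reach *win* from the class of $(x,r)$ iff she can force the module to leave $r$ in one step, and this is easy to check.

On the other side, there are closed classes where the $\sharp$-translation is exact although neither bound of [16] is.

**Example 2.** Let $\mathcal A=\{\{a\}\}$. Consider the models that satisfy three conditions:

- propositions are constant on $\sim_a$-classes;
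- no cycle in the graph of $\sim_a$-classes passes through a class with more than one state;
- the classes can be linearly ordered internally so that $\mathit{Post}(X,s)\cap C$ is an initial segment of $C$ whenever $X$ is an initial segment of a class.

Products and prefixes preserve each condition, so this class is closed.

All formulae are constant on $\sim_a$-classes, so it suffices to check exactness for atomic goals. For each class $C$, let $X_C$ be its longest initial segment in the fixpoint. On $C$, play the witness $s_{X_C}$ from the proof of Proposition 3. Until $P'$ is reached, a play that starts in $\bigcup_C X_C$ stays in that set, and hence in $P$. For $\mathsf U$, a play that avoids $P'$ would eventually visit only singleton classes. There the stage decreases at every step, which is impossible.

Now take a class $\{1,2\}$ whose two states need different actions to reach a winning sink, the wrong action leading to a losing sink. Add a singleton class that leads only to state $1$. The perfect information bound errs at state $1$, and the steadfast bound errs at its predecessor.

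### 6.2 When Does the Lower Bound Stay Tight?

The tightness question of [16] has a complete answer if we ask for tightness that survives composition with modules. Let $tr^1$ be the variant of $tr$ in which $\langle A\rangle^\bullet$ must reach its target in exactly one step.

**Proposition 9.** *Let $\varphi=\langle\!\langle A\rangle\!\rangle\gamma$ with $\gamma$ atomic. Then $tr(\varphi)$ agrees with $\varphi$ at $(q,r)$ in $M\otimes R$ for all $R$ and $r$ iff $tr^1(\varphi)$ agrees with $\varphi^\sharp$ at $q$ in $M$.*

*Proof.* In every model we have $tr^1(\varphi)\Rightarrow tr(\varphi)\Rightarrow\varphi\Rightarrow\varphi^\sharp$, where the middle implication is [16, Theorem 1]. The argument of Proposition 2 shows that products preserve $tr^1(\varphi)$ as well as $\varphi^\sharp$. So if these two agree at $q$, then all four formulae agree at every $(q,r)$.

Otherwise $\varphi^\sharp$ holds at $q$ and $tr^1(\varphi)$ fails. Let $R$ be the product of the notebook from Proposition 3 and a two-state cycle. Then $\varphi$ holds in $M\otimes R$ at $q$ with a blank notebook. No transition of this product stays within a common knowledge class. Hence $tr(\varphi)$ coincides there with $tr^1(\varphi)$, which is false. ∎

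For bounded width, this criterion can be checked in polynomial time.

### 6.3 What If the Perfect Information Bound Errs?

The perfect information bound plays the role of $\sharp$ for a stronger kind of composition. A *monitor* is like a module, except that its transition function also receives the state that the model has just entered. Products with monitors are defined as before.

Such products preserve every formula of the alternating epistemic $\mu$-calculus [6] over the propositions of the model, with any alternation of fixpoints. Indeed, the knowledge and next-step operators of the calculus commute with taking preimages under the projection to the model.

**Theorem 3.** *Let $\gamma$ be atomic, and suppose that $E_A\langle\!\langle A\rangle\!\rangle_{Ir}\gamma$ holds at $(M,q)$ while $\langle\!\langle A\rangle\!\rangle\gamma$ fails. Label the prefix states with $p$ only. Then checking $\langle\!\langle A\rangle\!\rangle\gamma$ is NP-complete on a family of pointed models that all satisfy the same alternating epistemic $\mu$-calculus formulae as $(M^{(4)},q_4)$.*

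*Proof.* We apply Section 4 to $M^{(1)}$ and $Q=\{q_1\}$, taking the *input* to be the state just entered.

The notebook becomes the monitor that displays its last input, starting with $q_1$. Fix a memoryless perfect information strategy that wins from $q_1$. At $(x,y)$, agent $a$ takes the action it prescribes at $y$ if $y\sim_a x$, and follows a default strategy otherwise. This is uniform and wins from $(q_1,q_1)$, so it can serve as $s^*$.

Statement $(*)$, Lemmas 5 and 6, and Proposition 7 use only that there are finitely many inputs, that the notebook stores the last one, and that no strategy wins from $Q$ without it. Their proofs apply unchanged.

The first reduction of Theorem 1 adds three more prefix states. Their labels make $\mathit{run}$ unnecessary, so we omit it. Each resulting model is a product of $M^{(4)}$ with a monitor. ∎

## 7 Beyond ATL Goals

Proposition 7 relies on the fact that, for an ATL goal, either success or failure shows in finite time. We now give a different reduction, which makes no assumption about the goal.

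Fix $M$, $q$, $A$ and a bounded real-valued *payoff* function on the paths of $M$. It could be the indicator of an LTL property, a discounted sum, or a mean payoff. Define $Q$, $c$ and $\delta$ as before. A path in a product receives the payoff of its projection to $M$, with prefix states removed. The *value* from a set of states is the maximum, over strategies, of the infimum payoff of their outcomes.

Let $v_m$ be the value of $M\otimes N_m$ from $Q\times\{\mathbf 0\}$. Thus $v_1$ is the memoryless value of $M$, and $v_1\le v_2\le\cdots$. Let $v(R,r)$ be the value of $M^{(2)}\otimes R$ from $(q_2,r)$.

**Theorem 4.** *For every module $R$ and state $r$, we have $v_1\le v(R,r)\le\sup_m v_m$. For every fixed $m$ with $v_m>v_1$, it is NP-hard, given $(R,r)$, to distinguish $v(R,r)\ge v_m$ from $v(R,r)=v_1$.*

The proof uses hypergraphs. A hypergraph is *2-colorable* if some coloring of its vertices by $0$ and $1$ leaves no hyperedge monochromatic. It is *$(\varepsilon,\eta)$-dense* if, for some distributions on vertices and on hyperedges, each vertex set of measure at least $\varepsilon$ contains hyperedges of total measure at least $\eta$. The product $H_1\times\dots\times H_n$ has tuples as vertices and *boxes* $e_1\times\dots\times e_n$ as hyperedges.

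For $n=1$, the next lemma is a weak form of known results [12, 13]. We derive it from the following hardness statement for Label Cover [2, 21]. For every $\kappa>0$, there are finite label sets $\Lambda,\Lambda'$ and a polynomial-time reduction from SAT to bipartite graphs whose edges $e=(u,y)$ carry maps $\pi_e:\Lambda\to\Lambda'$. A labeling $l$ satisfies $e$ if $\pi_e(l(u))=l(y)$. For satisfiable formulae, some labeling satisfies all edges. For unsatisfiable ones, none satisfies more than a fraction $\kappa$.

**Lemma 10.** *For all $n\ge1$ and $\varepsilon\in(0,1)$, there are $k$, $\eta>0$ and a polynomial-time map from CNF formulae $\Phi$ to hypergraphs $H_1,\dots,H_n$, with nonempty hyperedges of size at most $k$, such that:*

1. *if $\Phi$ is satisfiable, every $H_i$ is 2-colorable;*
2. *otherwise, $H_1\times\dots\times H_n$ is $(\varepsilon,\eta)$-dense.*

*Proof.* **Case $n=1$.** Put $t=\lceil\log_2(2/\varepsilon)\rceil$ and $\kappa=\varepsilon^2/(8t^2)$. The vertices are the pairs $(u,f)$, where $u$ is a left vertex of the Label Cover instance and $f\in\{0,1\}^\Lambda$.

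For nonempty $J\subseteq\{0,1\}^\Lambda$, let $\mathrm{fix}(J)$ be the set of coordinates on which $J$ is constant. Given edges $e=(u,y)$ and $e'=(u',y)$, call a pair $(J,J')$ of nonempty sets *admissible* if
$$\pi_e(\mathrm{fix}(J))\cap\pi_{e'}(\mathrm{fix}(J'))=\emptyset.$$
Each admissible pair gives a hyperedge $(\{u\}\times J)\cup(\{u'\}\times J')$, of size at most $k=2^{|\Lambda|+1}$.

If $l$ satisfies all edges, color $(u,f)$ by $f(l(u))$. A monochromatic hyperedge would have $l(u)\in\mathrm{fix}(J)$ and $l(u')\in\mathrm{fix}(J')$, contrary to admissibility.

Now let $\Phi$ be unsatisfiable. Sample $e=(u,y)$ uniformly, and then $e'$ uniformly among the edges at $y$. A random vertex is $(u,f)$ with $f$ uniform. A random hyperedge is given by a uniform admissible pair. Such a pair exists, since the pair of full cubes is admissible.

Let $X$ have measure at least $\varepsilon$, and put $J_u=\{f\mid(u,f)\in X\}$. Call $u$ *good* if $J_u$ has density at least $\varepsilon/2$, in which case $|\mathrm{fix}(J_u)|\le t$. The vertex $u$ is good with probability at least $\varepsilon/2$. Given $y$, the edges $e$ and $e'$ are independent and identically distributed. So $u$ and $u'$ are both good with probability at least $\varepsilon^2/4$.

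Let $\lambda$ be the probability that both are good and $(J_u,J_{u'})$ is not admissible. Label each good $u$ by a random element of $\mathrm{fix}(J_u)$. Label each $y$ by choosing a random edge $e'=(u',y)$ and projecting a random element of $\mathrm{fix}(J_{u'})$. Where this is impossible, use any label. The expected fraction of satisfied edges is at least $\lambda/t^2$. Hence $\lambda\le\kappa t^2=\varepsilon^2/8$.

So $(J_u,J_{u'})$ is admissible with probability at least $\varepsilon^2/8$, and its hyperedge lies in $X$. There are at most $2^k$ admissible pairs, so $\eta=2^{-k}\varepsilon^2/8$ suffices.

**Case $n>1$.** Construct $H_1,\dots,H_{n-1}$ with parameter $\varepsilon/2$, obtaining $\eta'$. Then construct $H_n$ with parameter $\varepsilon\eta'/4$, obtaining $\eta''$. Use product distributions.

Let $\Phi$ be unsatisfiable, and let $X$ have measure at least $\varepsilon$. The vertices $z$ of $H_n$ whose fiber in $X$ has measure at least $\varepsilon/2$ form a set of measure at least $\varepsilon/2$. Therefore the pairs $(B,z)$, with $B$ a box of the first $n-1$ factors and $B\times\{z\}\subseteq X$, have measure at least $\varepsilon\eta'/2$.

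By averaging again, there is a set of boxes $B$ of measure at least $\varepsilon\eta'/4$ for each of which the suitable $z$ have measure at least $\varepsilon\eta'/4$. Density of $H_n$ gives the claim with $\eta=\varepsilon\eta'\eta''/4$. ∎

*Proof of Theorem 4.* The coalition obtains $v_1$ by ignoring the module. For the upper bound, take a strategy in $M^{(2)}\otimes R$, and fix a module action at each module state for every agent outside $A$. The module is then in a known state when $M$ starts. A large notebook can simulate it from there, with each member of $A$ writing down the current module state and her module action. The simulation produces no new paths of $M$, so it guarantees at least the same payoff.

For hardness, we may increase $m$ to a power of two. A notebook state then consists of $n$ bits, each written by one member of $A$, its *owner*. Apply Lemma 10 with $\varepsilon=\delta$, and choose $d$ with $(1-\eta)^d<\delta$.

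The *running states* of the module are the tuples $(z;B_1,\dots,B_d)$, where $z$ is a vertex and each $B_j$ is a box of $H_1\times\dots\times H_n$. At such a state, the owner of bit $i$ selects a vertex in the $i$th side of every $B_j$. Together, the coalition thus selects points $z_j\in B_j$ for $j=1,\dots,d$. The environment selects an index $j$ and new boxes $B_1',\dots,B_d'$. The next state is $(z_j;B_1',\dots,B_d')$.

From the initial state $r$, the environment moves to any auxiliary state $(\bot;B_1,\dots,B_d)$. That state has the same transitions as the running states with those boxes. Since $n$, $k$ and $d$ are constants, the module has polynomial size.

**Case 1: $\Phi$ is satisfiable.** The 2-colorings assign to each $z$ a notebook state $\chi(z)\in\{0,1\}^n$. Every side of every box contains both colors. So each owner can determine her bit of the next $\chi(z)$, whatever the environment does.

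At the auxiliary state, the coalition writes $\mathbf 0$. At running states, it reads $\chi(z)$ and follows an optimal strategy for $M\otimes N_m$. Hence $v(R,r)\ge v_m$.

**Case 2: $\Phi$ is unsatisfiable.** Give the running states the product distribution. Let $Y$ have measure at least $\delta$. The set of first coordinates of its states also has measure at least $\delta$, so it contains boxes of total measure at least $\eta$. Every state that lists one of these boxes is exposed to $Y$. The other states have measure at most $(1-\eta)^d<\delta$. The running part of the module is therefore mixing.

By Lemma 5, any strategy has a constant section $\sigma$, on the states of $M$, throughout some nonempty trap $T$. Let the environment first choose the boxes of a state in $T$. The resulting auxiliary state is exposed to $T$, so the module can enter $T$ just as the model enters any chosen state of $Q$. By $(*)$, every outcome of $\sigma$ from $Q$ then occurs. Hence $v(R,r)\le v_1$. ∎

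## 8 Conclusions

We have shown that fixpoint verification is complete for $\mathrm{ATL}_{ir}$ on closed classes of bounded width, with the environment outside all coalitions. Either one explicit translation is exact, or the class is as hard as the general problem and some formula is undefinable even in fixpoint logic with counting. To prove a closed class intractable, it now suffices to exhibit one model in it on which the translation errs.

The results concern deterministic memoryless strategies and explicitly given models. They do not classify restrictions that products destroy, such as bounded treewidth. For unbounded width, the hardness results still apply, but our algorithm for the bound is exponential in the width. For general payoffs, we prove hardness and do not give an algorithm for $\sup_m v_m$. An experimental evaluation of the bound is left for future work.
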